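# Adaptive Sampling Helps in Learning a Best Arm Exactly When There Are at Least Seven Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest sample budget with which an adaptive algorithm can $(\epsilon,\delta)$-PAC learn a best arm among $n$ arms with rewards in $[0,1]$. Hassidim, Kupfer and Singer found the leading constant for elimination algorithms when $n$ is very large compared with $1/\delta$. We treat all algorithms and every number of arms. Measuring budgets in units of $\frac{1}{2\epsilon^2}\log\frac1\delta$ and letting $\epsilon,\delta\to0$, we prove the following.

- Uniform sampling is optimal among all adaptive algorithms **if and only if $n\le6$**. In that range the optimal budget is exactly $2n$.
- For every $n$, the optimal budget lies between two explicit bounds that differ by less than $4\%$. Both equal $n+\sqrt n\log n+\Theta(\sqrt n)$.
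- For every $n\ge7$, **no elimination algorithm is optimal**. An algorithm that may recall its discarded arms once has a strictly smaller leading constant.

## 1 INTRODUCTION

There are $n\ge2$ arms. Each pull of arm $a$ gives an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_a$. Let $a^\star$ be an arm of largest mean, and call $a$ *$\epsilon$-far* if $\mu_a<\mu_{a^\star}-\epsilon$. An algorithm *$(\epsilon,\delta)$-learns a best arm* if, on every instance, it returns an $\epsilon$-far arm with probability at most $\delta$. It may be adaptive and randomized. Its *budget* is the largest number of pulls it ever makes, and $N(n,\epsilon,\delta)$ denotes the smallest possible budget. The natural unit is Hoeffding's sample size for one arm,
$$H=\frac{1}{2\epsilon^2}\log\frac1\delta .$$
Logarithms are natural. Unless stated otherwise, $o(1)$ refers to $\epsilon,\delta\to0$, at arbitrary relative rates, with $n$ fixed.

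The oldest method pulls all arms equally often and returns the empirical best [2]. A budget of $(2n+o(1))H$ suffices for it. Median Elimination [5] and the lower bound of [11] give $N=\Theta(nH)$, with constants that are far apart.

Hassidim, Kupfer and Singer [7] asked for the true constant. They achieve a budget close to $nH$ when $\delta$ is small and $n\ge1/\delta$. For still larger $n$ they prove a matching bound for *elimination algorithms*. Such an algorithm works in rounds: it pulls every remaining arm once, permanently discards any subset of them, and stops when one arm is left. When $n$ is unrelated to $\delta$, their guarantee is about $4nH$ at best, and below $10^5$ arms their general algorithm reverts to uniform sampling. This leaves the following question.

> *For a given number of arms, how much can an arbitrary algorithm save over uniform sampling?*

**Main contribution.** Put $\underline c_n=\overline c_n=2n$ for $n\le6$, and $\underline c_7=13.85$, $\overline c_7=14$. For $n\ge8$ let $z=\sqrt{n+1}-1$, $w=2+\log(z/2)$, and
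$$\underline c_n=\frac{n\,(\sqrt{n-1}+w)^2}{n-1+2z},\qquad \overline c_n=\Big(z+w+\frac1{192}\Big)^2 .$$

1. For $n\le6$ we have $N=(2n+o(1))H$, so adaptivity does not improve the leading constant. For every $n\ge7$ it does (Theorem 1).
2. For every $n\ge7$, some algorithm has a strictly smaller leading constant than all elimination algorithms (Theorem 2).
3. We have $(1-o(1))\,\underline c_n\le N/H\le(1+o(1))\,\overline c_n$, *uniformly in $n$*, and $\overline c_n/\underline c_n<1.04$ for every $n$ (Theorem 3).

Since $\underline c_n/n$ and $\overline c_n/n$ tend to $1$, the third result also frees the bounds of [7] from the condition $n\ge1/\delta$ and from the restriction to elimination algorithms.

| $n$ | 6 | 7 | 10 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Uniform sampling | 12 | 14 | 20 | 40 | 200 | 2000 |
| Our upper bound | 12 | $<14$ | 19.98 | 38.08 | 157.9 | 1252 |
| Our lower bound | 12 | 13.85 | 19.43 | 36.83 | 154.7 | 1245 |
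| Lower bound from [4, 6] | 10.47 | 11.89 | 16 | 28.71 | 119.8 | 1063 |

We do not determine the exact constant for $n\ge7$.

### 1.1 Related work

**Random stopping.** The instance-wise theory of [4, 6] concerns the expected number of pulls. For Gaussian arms of variance $1/4$, its complexity is largest at equal means, where it is $(1+\sqrt{n-1})^2H$. Bernoulli arms near $1/2$ give the same value as $\epsilon\to0$. This is the best earlier lower bound on $N$ that we know, and it gives the last row of the table.

**Fixed budget.** For two Gaussian arms of equal variance, uniform sampling is optimal [9]. For identifying the *exact* best of three or more Gaussian arms, Imbens, Qin and Wager [8] show that elimination designs beat it. This is consistent with Theorem 1, because our hard instances contain additional arms within $\epsilon$ of the best. Bounds that are tight up to constant or logarithmic factors appear in [3, 13].

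**Techniques.** The algorithm of Section 2 is Successive Rejects [1] with a different schedule. Refined large deviation analyses of such algorithms appear in [8, 12]. Komiyama, Tsuchiya and Honda [10] describe minimax error exponents through a game in which the reward distributions change over time. Lemma 3 is a version of their change of measure. What we add are explicit strategies for the two players.

### 1.2 Paper organization

Section 2 analyzes elimination with a fixed schedule. Section 3 improves it by recalling discarded arms. Section 4 proves the lower bounds and the main theorems. The appendices contain two calculations, the case of large $n$, and the Gaussian version.

## 2 SCHEDULED ELIMINATION

### 2.1 Linear forms

Regard all samples as drawn in advance, and let $\hat\mu_a(r)$ be the mean of the first $r$ samples of arm $a$. For fixed linear forms in the samples, norms and inner products refer to their coefficient vectors. Hoeffding's inequality states that, for $y>0$,
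$$\Pr[Y-\mathbb EY\ge y]\le\exp(-2y^2/\|Y\|^2).\tag{1}$$
We have $\langle\hat\mu_a(r),\hat\mu_a(r')\rangle=1/\max(r,r')$. This gives the following fact.

**Orthogonality.** For $r\le r'$, the form $\hat\mu_a(r)-\hat\mu_a(r')$ has mean zero and squared norm $1/r-1/r'$. It is orthogonal to $\hat\mu_a(r'')$ for all $r''\ge r'$, and to all forms in the samples of other arms.

### 2.2 The algorithm

A *schedule* is a vector $t$ with $t_1=t_2\ge t_3\ge\dots\ge t_n>0$. Write $|t|=\sum_kt_k$ and, for $2\le h\le n$,
$$v_h(t)=\frac1{t_2}+\frac1{t_h}+\sum_{k=2}^{h-1}\frac1k\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big).$$
This is nondecreasing in $h$. Set $v(t)=v_n(t)$ and
$$e_n=\min_t|t|\,v(t).$$
The minimum is attained, because the product is scale invariant and $v(t)\ge1/t_n$. A constant schedule gives $e_n\le2n$.

> **Algorithm 1: Scheduled Elimination**
>
> **Input:** a schedule $t$ and a scale $m$. Let $m_k=\lceil mt_k\rceil$.
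>
> 1. For $k=n,n-1,\dots,2$: bring each of the $k$ remaining arms to $m_k$ samples, and discard one with the lowest empirical mean.
> 2. Return the remaining arm.

This is an elimination algorithm with budget at most $m|t|+n$. With a constant schedule it is uniform sampling.

**Lemma 1.** *For a suitable $m$, Algorithm 1 $(\epsilon,\delta)$-learns a best arm with budget $(|t|\,v(t)+o(1))H$.*

*Proof.* Fix one of the $n!$ orders of elimination. Label the arms so that arm $k$ is discarded when $k$ arms remain and arm $1$ is returned. Suppose that arm $1$ is $\epsilon$-far, and let $h\ge2$ be the label of $a^\star$. Put $M_k(r)=\frac1k\sum_{a\le k}\hat\mu_a(r)$. If this order occurs, then
$$M_{h-1}(m_h)\ge\hat\mu_h(m_h),\qquad M_{k-1}(m_k)\ge M_k(m_k)\quad(2\le k<h).$$
Adding these inequalities gives $Y\ge0$, where
$$Y=\hat\mu_1(m_2)-\hat\mu_h(m_h)+\sum_{k=2}^{h-1}\big(M_k(m_{k+1})-M_k(m_k)\big).\tag{2}$$
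The means of the intermediate arms cancel, so $\mathbb EY=\mu_1-\mu_h<-\epsilon$. The terms of (2) are orthogonal. Hence $\|Y\|^2=(1+o(1))\,v_h(t)/m$ as $m\to\infty$.

By (1), the error probability is at most $n!\exp(-(2-o(1))m\epsilon^2/v(t))$. So $m=(1+o(1))\,v(t)H$ suffices. ∎

**Claim 1.** *For every $n$, $e_n\le\overline c_n$.*

*Proof.* For $n\le7$ use a constant schedule. For $n\ge8$, let $K\ge2$ be the largest integer with $K^2+K-1\le n$, and take
$$t_1=t_2=\frac12,\qquad t_k=\frac1{\sqrt{k(k-1)}}\ \ (3\le k\le K),\qquad t_k=\sqrt{\frac{K+1}{K(n-K)}}\ \ (k>K).$$
This sequence is nonincreasing, by $n\ge8$ when $K=2$ and by $n-K\ge K^2-1$ otherwise. Collecting terms,
$$v(t)=\frac1{2t_2}+\sum_{k=3}^K\frac1{k(k-1)t_k}+\frac{K+1}{Kt_n}.$$
Thus both $|t|$ and $v(t)$ equal
$$S_K(n)=1+\sum_{k=3}^K\frac1{\sqrt{k(k-1)}}+\sqrt{\frac{(K+1)(n-K)}K}.$$
Appendix A.1 shows that $S_K(n)\le z+w+1/192$. ∎

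## 3 SECOND CHANCE ALGORITHM

In the error event (2), the surviving arms look good at the first cut and then decline. The decline is observable. Our second algorithm tests for it while there is still enough budget to undo the cut. An error after the cut is undone requires two orthogonal deviations, and their exponents add.

The algorithm uses schedules $t,t'$ and an index $2\le K<n$ such that
$$t_{K+1}=\dots=t_n<t'_n<t_K .$$

> **Algorithm 2: Second Chance**
>
> **Input:** $t,t',K$ as above, a scale $m$, and a threshold $\theta\in(0,1)$.
>
> 1. Bring every arm to $\lceil mt_n\rceil$ samples. Set aside all but the top $K$.
> 2. Bring these $K$ arms to $m'=\lceil mt'_n\rceil$ samples. Let $\Delta$ be the decrease in the average of their empirical means during this step.
> 3. If $\Delta\le\theta\epsilon$, finish Algorithm 1 with schedule $t$.
> 4. Otherwise recall all arms and run Algorithm 1 with schedule $t'$, reusing the samples already drawn.

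The budget is at most $m\max(|t|,|t'|)+n$. Define
$$d=\frac1K\Big(\frac1{t_n}-\frac1{t'_n}\Big),\qquad \rho=\min\Big\{\frac{(1-\theta)^2}{v(t)-d},\ \ \frac1{v(t')}+\frac{\theta^2}d\Big\}.$$

**Lemma 2.** *For a suitable $m$, Algorithm 2 $(\epsilon,\delta)$-learns a best arm with budget $\big(\max(|t|,|t'|)/\rho+o(1)\big)H$.*

*Proof.* Fix the set of $K$ arms kept in step 1, the branch taken, and an order of elimination that ends in an $\epsilon$-far arm. The number of choices depends only on $n$. Now $\Delta$ is a fixed form with mean zero and $\|\Delta\|^2=(1+o(1))d/m$. It suffices to bound the probability of each choice by $\exp(-(2-o(1))m\epsilon^2\rho)$.

*Step 3, with $a^\star$ among the $K$ arms.* Here $h\le K$ in (2), and
$$v_h(t)\le v_K(t)=v(t)-\Big(1+\frac1K\Big)\Big(\frac1{t_n}-\frac1{t_K}\Big)\le v(t)-d.$$
Apply (1) to $Y$.

*Step 3, with $a^\star$ set aside.* In the sum in (2), the terms with $k>K$ vanish, and the term $k=K$ equals $\Delta+M_K(m')-M_K(m_K)$. So $Y-\Delta$ involves the $K$ arms only through means of at least $m'$ samples, and is orthogonal to $\Delta$. Therefore
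$$\|Y-\Delta\|^2=(1+o(1))(v(t)-d)/m.$$
This form has mean below $-\epsilon$, and it is at least $-\theta\epsilon$ on the event considered. Apply (1).

*Step 4.* Let $Y'$ be the form (2) for the schedule $t'$. All of its means use at least $m'$ samples, so it is orthogonal to $\Delta$. Put $\rho'=1/v(t')+\theta^2/d$. On the event considered, $Y'\ge0$ and $\Delta>\theta\epsilon$. Hence the form $Y'/v(t')+\theta\Delta/d$ exceeds its mean by at least $\epsilon\rho'$. Its squared norm is at most $(1+o(1))\rho'/m$. Apply (1). ∎

**Claim 2.** *For every $n\ge7$ there is $\gamma_n>0$ such that $N\le(e_n-\gamma_n+o(1))H$.*

*Proof.* Suppose first that $e_n=2n$. Take
$$K=2,\qquad t=(1.1,\,1.1,\,0.96,\dots,0.96),\qquad t'=(1,\dots,1),\qquad\theta=0.0009.$$
Then $|t|=0.96n+0.28\le n=|t'|$, because $n\ge7$. Also $d=1/48$, $v(t')=2$, and
$$v(t)-d=\frac12+\frac1{2.2}+\frac1{0.96}<1.99622.$$
Both terms defining $\rho$ exceed $0.50003$. Lemma 2 gives a constant below $1.9999\,n$.

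Suppose next that $e_n<2n$. Let $t$ be a minimizing schedule and write $v=v(t)$. It is not constant, so the number $K$ of entries exceeding $t_n$ satisfies $2\le K<n$.

Form $t^\beta$ by adding $\beta$ to each of the last $n-K$ entries and subtracting $(n-K)\beta/K$ from each of the first $K$. For small $\beta$ of either sign, this is a schedule with $|t^\beta|=|t|$. The smooth function $\beta\mapsto v(t^\beta)$ is minimal at $0$, so $v(t^\beta)=v+O(\beta^2)$.

Take $t'=t^\beta$ with $\beta>0$, so that $d=\Theta(\beta)$, and take $\theta=d/(4v)$. The two terms defining $\rho$ are
$$\frac1v+\frac d{2v^2}+O(\beta^2)\qquad\text{and}\qquad\frac1v+\frac d{16v^2}+O(\beta^2).$$
For small $\beta$ both exceed $1/v$. Hence $|t|/\rho<e_n$. ∎

## 4 LOWER BOUND

We run the algorithm on arms that deteriorate when they are pulled too often. These arms are not a legal instance. We show that, whatever the algorithm does, the run is not too unlikely under some legal instance on which the answer is wrong.

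### 4.1 Drifting arms

Fix a total time $\tau>0$. For a budget $T$ put $m=T/\tau$. Each arm has a clock that starts at $0$, and each pull advances that clock continuously by $1/m$.

A *script* assigns to each arm $k$ a value $x_k(s)\in[0,1]$ as its clock $s$ advances. The path is continuous and piecewise smooth, and $|s\,x_k'(s)|$ is bounded independently of $T$. The script may react to the algorithm's choices so far. One should think of $x_k(s)$ as the rescaled empirical mean that the algorithm is shown.

At the end of a run, let $s_k$ be the clocks and $x_k=x_k(s_k)$ the values. Define
$$V=\sum_k\int_0^{s_k}(s\,x_k'(s))^2\,ds,$$
$$\operatorname{cost}(i,j)=V+\min_\ell\big[s_i(x_i-\ell)^2+s_j(1+\ell-x_j)^2\big].$$
The minimum is attained in $[-1,1]$. For positive clocks it equals $(1+x_i-x_j)^2/(1/s_i+1/s_j)$. Taking $\ell=0$ gives
$$\operatorname{cost}(i,j)\le V+s_ix_i^2+s_j(1-x_j)^2.\tag{3}$$

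A script has *price at most $P$* against a class of algorithms if, in every run returning an arm $i$, some $j\ne i$ has $\operatorname{cost}(i,j)\le P$. We pad unrestricted algorithms to exactly $T$ pulls, so for them $\sum_ks_k=\tau$.

**Lemma 3.** *Suppose a script has price at most $P$ against a class. Then every algorithm in that class that $(\epsilon,\delta)$-learns a best arm has budget at least $(\tau/P-o(1))H$.*

*Proof.* Fix $0<\kappa<\tau/P$ and suppose the budget is at most $T=\lfloor\kappa H\rfloor$. Let $\eta$ be the reciprocal of a large integer. Put $\epsilon'=(1+\eta)\epsilon$ and $L=\log(1/\delta)$.

Define a law $Q$ on runs as follows. A pull of arm $k$ returns a Bernoulli sample with mean $\frac12+\epsilon'f$, where $f$ is the average of $(s\,x_k(s))'$ over the clock interval of that pull. The number $f$ is bounded and is determined before the sample is drawn.

For $\nu\in[-1,2]^n$, let $Q_\nu$ be the law of the run on the legal Bernoulli instance with means $\frac12+\epsilon'\nu_k$. Put $J(\nu)=\frac1m\sum_{\text{pulls}}(f-\nu_k)^2$, where $k$ is the arm pulled. The identity
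$$\big((sx)'-\nu_k\big)^2=\big(s(x-\nu_k)^2\big)'+(sx')^2$$
and Jensen's inequality give
$$J(\nu)\le V+\sum_ks_k(x_k-\nu_k)^2 .$$

Given a run returning $i$, choose $j$ and $\ell$ that witness the price. Set $\nu_i=\ell$, $\nu_j=\ell+1$, and $\nu_k=x_k$ for the other arms. Round every coordinate down to a multiple of $\eta$. Then $\nu_j=\nu_i+1$ still holds, and $J(\nu)\le P+O(\eta)$.

There are at most $G=(3/\eta+1)^n$ rounded vectors. So for one fixed $\nu$, the event
$$\mathcal E=\{\text{the returned arm is $\epsilon$-far under }Q_\nu,\text{ and }J(\nu)\le P+O(\eta)\}$$
has $Q(\mathcal E)\ge1/G$.

Let $\Lambda=\log(dQ/dQ_\nu)$. It is a sum of at most $T$ terms, each of size $O(\epsilon)$. Under $Q$, the conditional mean of each term is a Bernoulli divergence, equal to $(2+o(1))\epsilon'^2(f-\nu_k)^2$. On $\mathcal E$ these conditional means add up to at most
$$(1+o(1))(1+\eta)^2\,\frac\kappa\tau\,(P+O(\eta))\,L .$$
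For $\eta$ small enough, this is eventually at most $(1-\xi)L$ for some fixed $\xi>0$.

The remainder of $\Lambda$ is a martingale with variance $O(\epsilon^2T)=O(L)$. By Chebyshev's inequality it is $O(\sqrt{GL})$ outside an event of $Q$-probability $1/(2G)$. Therefore
$$Q_\nu(\mathcal E)=\mathbb E_Q[\mathbf 1_{\mathcal E}\,e^{-\Lambda}]\ge\frac1{2G}\exp\big(-(1-\xi)L-O(\sqrt{GL})\big).$$
This exceeds $\delta$ for small $\epsilon$ and $\delta$, a contradiction. ∎

### 4.2 A logarithmic script

**Lemma 4.** *For $n\le4$, $N\ge(2n-o(1))H$. For $n\ge5$, any real $z\ge2$, and $w=2+\log(z/2)$,*
$$N\ge\Big(\frac{n(\sqrt{n-1}+w)^2}{n-1+2z}-o(1)\Big)H .$$

*Proof.* Take $\tau=n$. For parameters $a\in(0,1)$ and $c\ge0$, let every arm follow
$$x(s)=a\quad(s\le1),\qquad x(s)=(a-c\log s)_+\quad(s>1).$$
For $n=2$, the choice $a=\frac12$, $c=0$ has price at most $(s_1+s_2)/4=\frac12$. Assume from now on that $n\ge3$.

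Put $A(s)=s\,x(s)^2$. For $s>1$ we have $A'=x(x-2c)$. Let
$$R=\sum_k(s_k-1)_+=\sum_k(1-s_k)_+ .$$
Then $V\le c^2R$. Let $i$ be the returned arm, and let $j$ be the least pulled of the other arms. There are two cases.

*Case I: $s_j\le1$.* By the choice of $j$ and by (3),
$$R\le(1-s_i)_++(n-1)(1-s_j),\qquad\operatorname{cost}(i,j)\le c^2R+A(s_i)+(1-a)^2s_j.\tag{4}$$

*Case II: $s_j>1$.* Now $R=1-s_i\in(0,1]$ and $s_j\le1+R/(n-1)$. The function $B(s)=s(1-a+c\log s)^2$ is increasing and convex on $[1,\infty)$. So the cost is at most
$$g(R)=c^2R+a^2(1-R)+B\Big(1+\frac R{n-1}\Big)\le\max\{g(0),g(1)\}.$$

**Five or more arms.** Put $q=\sqrt{n-1}$, $c=1/(q+w)$ and $a=wc$, so that $1-a=qc$. The function $A$ is largest where $x=2c$. This happens at $s=z/2$, and so $A\le2zc^2$. For $s\le1$ we also have
$$c^2(1-s)+A(s)\le a^2=A(1)\le2zc^2.$$
In Case I the terms involving $s_j$ add up to $c^2q^2$, and (4) gives $\operatorname{cost}(i,j)\le c^2(q^2+2z)$.

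In Case II, $g(0)=A(1)+c^2q^2\le c^2(q^2+2z)$. Since $q\ge2$,
$$g(1)\le c^2\big[1+(1+q^{-2})(q+q^{-2})^2\big]\le c^2(q^2+4)\le c^2(q^2+2z).$$
The price is thus at most $(q^2+2z)/(q+w)^2$, and Lemma 3 applies.

**Three or four arms.** Take $a=\frac12$, with $c=0.15$ for $n=3$ and $c=0.25$ for $n=4$. In both cases
$$(n-1)c^2\le\tfrac14,\qquad(n-1)\big(\tfrac12-c\big)^2\le\tfrac14 .$$
In Case I with $s_i\le1$, the first inequality and (4) bound the cost by $\frac12$.

In Case I with $s_i>1$, we have $A'\le\frac14-c$ on $(1,\infty)$, so $A(s_i)\le\frac14+(\frac14-c)R$. By (4) and the second inequality, the cost is at most
$$\tfrac12+\big(\tfrac12-c\big)^2R-\tfrac14(1-s_j)\le\tfrac12 .$$

In Case II, $g(0)=\frac12$, while $g(1)<0.495$ for $n=3$ and $g(1)<0.499$ for $n=4$. The price is at most $\frac12$, and Lemma 3 applies. ∎

With $z=2$, Lemma 4 gives the constant $10$ for $n=5$ and a constant above $13.85$ for $n=7$. With $z=\sqrt{n+1}-1$ it gives $\underline c_n$ for $n\ge8$.

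### 4.3 Six arms

For six arms the bound of Lemma 4 is slightly below $12$. We close the gap with a script that reacts to the algorithm. It lowers a lone favorite quickly, and slows down once a second favorite appears.

**Lemma 5.** *For $n=6$, $N\ge(12-o(1))H$.*

*Proof.* Take $\tau=6$. We construct a script of price at most $\frac12$. All values start at $\frac12$. The first arm whose clock reaches $1$ is the *leader*, and the other five are *followers*.

- *Phase 1.* At clock $s\ge1$ the leader has value $\frac12s^{-5/9}$, and we put $b=s^{-1/9}$. The followers keep the value $\frac12$. The phase ends at the first moment at which a follower's clock equals $b$.
- *Phase 2.* The number $b$ is frozen. Every arm follows $x(s)=\frac12\min\{1,\sqrt{b/s}\}$.

All paths are continuous at the change of phase. Let $1+R$ be the leader's clock at the end of Phase 1, or at the end of the run if Phase 2 never starts. Put
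$$\beta=1-b=1-(1+R)^{-1/9}\le R/9.$$
The contribution of Phase 1 to $V$ is $V_1=\int_1^{1+R}(\frac5{18})^2s^{-10/9}ds=\frac{25}{36}\beta$. Thus
$$V_1+\frac b4=\frac14+\frac49\beta.\tag{5}$$

At the end of the run every arm satisfies $s_kx_k^2\le b/4$. Call a follower *fresh* if $s_k\le b$. A fresh arm has $x_k=\frac12$.

Let $p$ be the least pulled follower and $i$ the returned arm. Suppose that $p$ is fresh. If $i\ne p$, choose $j=p$. If $i=p$ and there is another fresh arm, choose it as $j$. In both situations (3) gives
$$\operatorname{cost}(i,j)\le V+\frac b4+\frac{s_p}4.\tag{6}$$

*Suppose Phase 2 never starts.* All five followers are fresh, and $s_p\le1-R/5$. By (5) and (6), the cost is at most $\frac12+\frac4{81}R-\frac1{20}R\le\frac12$.

*Suppose Phase 2 starts.* Let $W$ be the total clock advance during Phase 2 that takes place at clocks above $b$. There $(sx')^2=b/(16s)\le1/16$, so $V\le V_1+W/16$. Let $D=\sum(b-s_k)_+$, summed over the followers. The clocks add up to $6=1+R+5b-D+W$, so
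$$D=W+R-5\beta\ge W .$$
At most four followers contribute to $D$. Hence $s_p\le b-D/4$, and $p$ is fresh. This also holds if $D=0$, since then $W=0$.

Whenever (6) applies, the cost is therefore at most
$$\frac14+\frac49\beta+\frac W{16}+\frac{1-\beta}4-\frac{W+R-5\beta}{16}=\frac12+\frac{73}{144}\beta-\frac R{16}\le\frac12 .$$

It remains to treat the case where $i=p$ is the only fresh arm. Then $s_i=b-D$, so $W\le D\le b$. One of the other four followers, $j$, has $b<s_j\le b+W/4$. On $[b,4b]$ the function $s(1-x(s))^2=(\sqrt s-\sqrt b/2)^2$ has derivative at most $3/4$. Hence $s_j(1-x_j)^2\le b/4+3W/16$. By (3) and (5),
$$\operatorname{cost}(i,j)\le V_1+\frac W{16}+\frac{b-D}4+\frac b4+\frac{3W}{16}=\frac12+\frac{13}9\beta-\frac R4\le\frac12 .$$
Lemma 3 completes the proof. ∎

### 4.4 Elimination algorithms

To compare Algorithm 2 with the whole class of [7], we must also cover algorithms that choose their elimination times adaptively.

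**Lemma 6.** *Every elimination algorithm that $(\epsilon,\delta)$-learns a best arm has budget at least $(e_n-o(1))H$.*

*Proof.* Take $\tau=1$, fix $\eta>0$, and put $P=(1+n\eta)/e_n$. All values start at $1$. In a round with $k<n$ remaining arms, each of them follows $x'(s)=-P/(ks^2)$ as long as $s>\eta$ and $x>0$. Otherwise the values stay constant.

Sort the final clocks in decreasing order, and raise those below $\eta$ to $\eta$. The result is a schedule $t$ with $|t|\le1+n\eta$, so $P\,v(t)\ge1$. Write $v(t)=u_0+u_1$, where $u_0=1/t_2+1/t_n$.

The value of the returned arm $i$ has dropped by $y=\min\{1,Pu_1\}$. Since $k(sx')^2=P|x'|$, we have $V=Py$. Also $1-y\le Pu_0$, because $P(u_0+u_1)\ge1$. The first discarded arm $j$ has $x_j=1$. Therefore
$$\operatorname{cost}(i,j)\le Py+\frac{(1-y)^2}{u_0}\le Py+P(1-y)=P .$$
Apply Lemma 3 and let $\eta\to0$. ∎

### 4.5 The main theorems

**Theorem 1.** *If $2\le n\le6$, then $N(n,\epsilon,\delta)=(1+o(1))\frac n{\epsilon^2}\log\frac1\delta$, and uniform sampling attains this budget. If $n\ge7$, then $\limsup_{\epsilon,\delta\to0}N/H<2n$.*

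*Proof.* For $n\le6$, combine Lemma 1 for a constant schedule with Lemmas 4 and 5. For $n\ge7$, use Claim 2 and $e_n\le2n$. ∎

**Theorem 2.** *For every $n\ge7$ there is $\gamma>0$ such that, for all sufficiently small $\epsilon$ and $\delta$, every elimination algorithm that $(\epsilon,\delta)$-learns a best arm has budget at least $(1+\gamma)N(n,\epsilon,\delta)$. In particular, this holds for uniform sampling.*

*Proof.* Combine Claim 2 and Lemma 6. ∎

**Theorem 3.** *For every $\lambda>0$ there are $\epsilon_0,\delta_0>0$ such that, for all $n\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$,*
$$(1-\lambda)\,\underline c_nH\le N(n,\epsilon,\delta)\le(1+\lambda)\,\overline c_nH .$$
*Moreover, $\overline c_n<1.04\,\underline c_n$ for every $n$. For all large $n$, both constants lie between $n+\sqrt n\log n+0.61\sqrt n$ and $n+\sqrt n\log n+0.63\sqrt n$.*

*Proof.* The statements about the constants are proved in Appendix A.2. In particular, $\underline c_n/n$ and $\overline c_n/n$ tend to $1$. Appendix B then gives both inequalities for all $n\ge n_0(\lambda)$ at once. Each of the finitely many smaller $n$ is covered by Lemma 1, Claim 1, and Lemmas 4 and 5. ∎

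## A Calculations

Throughout this appendix $n\ge8$, $z=\sqrt{n+1}-1\ge2$ and $w=2+\log(z/2)$. Note that $n=z^2+2z$.

### A.1 The length of the schedule

Treat $n$ as a real variable and put $F(n)=z+w$. Then
$$F'(n)=\frac1{2z},\qquad S_K'(n)=\frac12\sqrt{\frac{K+1}{K(n-K)}}.$$
Since $(K+1)z^2-K(n-K)=(z-K)^2\ge0$, the difference $S_K-F$ is nondecreasing for every fixed $K$.

The $K$ of Claim 1 satisfies $n<n_1:=K^2+3K+1$, and substitution gives $S_K(n_1)=S_{K+1}(n_1)$. At $n_2=(K+1)(K+3)>n_1$ we have $z=K+1$. Hence
$$S_K(n)-F(n)\le S_{K+1}(n_2)-F(n_2)=\sum_{k=3}^{K+1}\Big(g_k-\log\frac k{k-1}\Big),$$
where $g_k=1/\sqrt{k(k-1)}$. Now
$$\log\frac k{k-1}=2\operatorname{arsinh}\frac{g_k}2\ge g_k-\frac{g_k^3}{24},\qquad g_k^3\le\frac12\Big(\frac1{(k-1)^2}-\frac1{k^2}\Big).$$
So the sum is at most $\frac1{24}\cdot\frac18=\frac1{192}$.

### A.2 Comparing the two bounds

For $n\le7$ the inequality $\overline c_n<1.04\,\underline c_n$ is immediate. Let $n\ge8$ and $q=\sqrt{n-1}$. Since $q^2=z^2+2z-1$, we have $q\ge z+0.6$. It follows that
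$$z+1-q=\frac2{z+1+q}\le\frac1{z+0.8}.$$
The ratio $(z+w+\frac1{192})/(q+w)$ increases with $w$, and the tangent at $z=3$ gives $w\le z/3+1.41$. Thus $\overline c_n/\underline c_n\le X/Z$, where
$$X=(z^2+4z-1)(4z+4.25)^2,\qquad Z=n(3q+z+4.23)^2 .$$
Expanding,
$$X=16z^4+98z^3+138.0625z^2+38.25z-18.0625.$$
Also
$$(3q+z+4.23)^2=(4z+7.23)^2-18-6(z+1-q)(z+4.23)\ge(4z+7.23)^2-24-\frac{20.58}{z+0.8}.$$
Using $n\le(z+0.8)(z+1.2)$ for the last term, we get
$$Z\ge16z^4+89.84z^3+143.95z^2+35.96z-24.7 .$$
Consequently, for $z\ge2$,
$$1.04Z-X\ge z^2(0.64z^2-4.6z+11.6)-z-8\ge3z^2-z-8>0 .$$

Finally, as $n\to\infty$ we have $z=\sqrt n-1+O(n^{-1/2})$ and $w=\frac12\log n+2-\log2+O(n^{-1/2})$. Therefore
$$\underline c_n=n+\sqrt n\log n+(2-2\log2)\sqrt n+O(\log^2n),\qquad\overline c_n=\underline c_n+\frac{\sqrt n}{96}+O(\log^2n).$$
The two coefficients of $\sqrt n$ are $0.613\ldots$ and $0.624\ldots$.

## B Many Arms

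We show that for every $\lambda>0$ there are $n_0,\epsilon_0,\delta_0$ such that $|N/(nH)-1|\le\lambda$ whenever $n\ge n_0$, $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$.

**Upper bound.** We use the uneven split of $\epsilon$ introduced in [7]. We also use that Median Elimination [5] $(\epsilon,\delta)$-learns a best arm among $K$ arms with a deterministic budget of $O(K\epsilon^{-2}\log(1/\delta))$.

Fix a small $\eta>0$. Pull every arm
$$m=\Big\lceil\frac{\log(3/\delta)}{2(1-2\eta)^2\epsilon^2}\Big\rceil$$
times and keep the top $K=\lceil\eta^3n\rceil$. Run Median Elimination on them with parameters $(\eta\epsilon,\delta/3)$. For $n\ge4\eta^{-5}$ and $\delta$ small in terms of $\eta$, the budget is $(1+O(\eta))nH$.

With probability at least $1-\delta/3$, the empirical mean of $a^\star$ is at least $\mu_{a^\star}-(1-2\eta)\epsilon$. Suppose that this holds and that every kept arm is $(1-\eta)\epsilon$-far. Then $a^\star$ was not kept, so all $K$ kept arms were overestimated by at least $\eta\epsilon$. The probability that some $K$ arms are overestimated in this way is at most
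$$2^n\exp(-2Km\eta^2\epsilon^2)\le\big(2\delta^{\eta^5}\big)^n\le\delta^2\le\delta/3,$$
again for $\delta$ small in terms of $\eta$. Adding the failure probability of Median Elimination gives a total of at most $\delta$.

**Lower bound.** This is the standard change of measure of [9, 11]. Under $Q$, let all arms be Bernoulli with mean $\frac12$. If arm $j$ is raised to $\frac12+\epsilon'$ with $\epsilon'>\epsilon$, it becomes the only correct answer. The chain rule and data processing give
$$\mathbb E_Q[\text{pulls of }j]\cdot\mathrm{kl}\big(\tfrac12,\tfrac12+\epsilon'\big)\ge Q(\text{output}\ne j)\log\tfrac1\delta-\log2 .$$
Sum over $j$ and let $\epsilon'\downarrow\epsilon$. This yields
$$N\cdot\big(2\epsilon^2+O(\epsilon^4)\big)\ge(n-1)\log\tfrac1\delta-n\log2,$$
which is the required bound.

## C Distributional Assumptions

The upper bounds use the distributions only through Hoeffding's inequality. They therefore hold for $\sigma$-sub-Gaussian arms, with $H=2\sigma^2\epsilon^{-2}\log(1/\delta)$.

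In Lemma 3 and Appendix B one may replace Bernoulli samples by Gaussian samples of variance $\sigma^2$. The divergence is then exactly quadratic, and the martingale in Lemma 3 still has variance $O(L)$. So for Gaussian arms all three theorems hold for every fixed $\epsilon>0$ as $\delta\to0$. In particular, Bechhofer's single-stage procedure [2] has the minimax error exponent for selecting an arm within $\epsilon$ of the best exactly when $n\le6$.

## D Discussion

The threshold at seven arms is sharp, but the savings beyond it grow slowly. At $n=7$ our algorithm saves less than $0.01\%$ of the budget $2nH$. By Theorem 3, no algorithm saves more than $8\%$ at $n=20$, or more than $23\%$ at $n=100$. These statements concern the leading term as $\delta\to0$, and adaptivity may help more at moderate confidence.

For $n\ge7$ the exact leading constant remains open, within the $4\%$ window of Theorem 3. By Theorem 2, no elimination algorithm attains it.
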